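# LABEL-OPTIMAL DOMAIN GENERALIZATION UNDER POSTERIOR DRIFT REQUIRES ZIPF-SIZED TRAINING DOMAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much data domain generalization needs, and how the data must be spread over the training domains. In our model the domains share an input distribution, and each labels its data with its own classifier from a class of VC dimension $V$. For *every* list of per-domain sample sizes, we find the minimax excess error to the Bayes classifier up to logarithmic factors. The upper bound holds for all classes. The lower bound holds for halfspaces whenever $V$ is at least polylogarithmic in the total sample size. Excess error $\epsilon$ costs $V/\epsilon^4$ labels without domain labels, even if the data are i.i.d. from the test distribution. It costs $V/\epsilon^{8/3}$ labels with domains of equal size, and $V/\epsilon^2$ when the size of the $e$-th domain is proportional to $1/e$. Adaptive queries cannot improve the last bound, and every fixed design that attains it obeys this Zipf law.

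## 1 INTRODUCTION

In domain generalization, a learner sees samples from $E$ random domains and must predict well on a fresh one (Blanchard et al., 2011). Gulrajani & Lopez-Paz (2021) found that algorithms built for this task do no better than pooling the data. The paper *Lost Domain Generalization Is a Natural Consequence of Lack of Training Domains* (Anonymous; LDG below) blames the small number of domains in benchmarks, and supports this with a minimax lower bound in $E$.

A bound that applies to all learners alike cannot say when domain labels are useful, or how a dataset should be collected. LDG leaves open a matching upper bound, the role of the per-domain sample size, and the case of unequal sample sizes.

We answer these questions in the model underlying LDG's hard instance: a common input distribution and a random labeling function for each domain. Unequal sample sizes turn out to be essential. They are polynomially better than equal sizes, which in turn are polynomially better than i.i.d. data from the test distribution itself (Table 1). We also prove a precise form of LDG's thesis. With $n$ examples in each domain, domain labels give more than a polylogarithmic gain only when $n>V$ and $E>n/V$.

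Table 1: Minimax rates for halfspaces in $\mathbb R^V$, up to logarithmic factors. Every entry is both an upper and a lower bound.

| Training data | Best excess error with $N\ge V$ labels | Labels for small error $\epsilon$ |
|---|---|---|
| I.i.d. from the test mixture, or no domain labels | $(V/N)^{1/4}$ | $V/\epsilon^4$ |
| Domains of equal size | $(V/N)^{3/8}$ | $V/\epsilon^{8/3}$ |
| Domains of $k$ distinct sizes, $k$ fixed | $(V/N)^{(2k+1)/(4k+4)}$ | $V/\epsilon^{2+2/(2k+1)}$ |
| Zipf sizes $n_e\propto 1/e$ | $(V/N)^{1/2}$ | $V/\epsilon^2$ |
| Adaptive choice of domains and inputs | $(V/N)^{1/2}$ | $V/\epsilon^2$ |

## 2 RELATED WORK

Dwork et al. (2025) characterize how many domains are needed to keep the error below a threshold on most domains, when each training domain is sampled heavily. Garg et al. (2021) study the average error, as we do, and obtain computational benefits from grouping data by domain. Zhu et al. (2025) study *posterior drift*, in which the labeling rule changes with the domain, and quantify the value of domain information at test time. Our classifier receives no such information. Yang et al. (2015) estimate a prior over a VC class from independent tasks, under a smoothness condition and with $V$ examples per task.

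Another line of work asks how to divide a budget among tasks. Cioba et al. (2022) give conditions under which uniform allocation is optimal for MAML, and Horiguchi et al. (2023) study sampling depth for smooth functions. Kong et al. (2020) combine light and heavy tasks to learn finite mixtures of linear regressions. We know of no earlier result that gives the minimax rate of our problem or proves that Zipf sizes are necessary.

Our upper bound combines multilevel Monte Carlo (Heinrich, 2001; Giles, 2008), Maurey's sparsification (Pisier, 1981), and minimum distance estimation (Yatracos, 1985). The exponent $1/4$ is familiar from convex aggregation (Tsybakov, 2003), and the richness of votes of simple classifiers is studied by Alon et al. (2021). Our lower bound hides a signal along nearly orthogonal Gaussian directions, an idea used for statistical query lower bounds by Diakonikolas et al. (2017).

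## 3 MINIMAX RATE FOR DOMAIN GENERALIZATION

**Notation.** A *design* is a list $\mathbf n=(n_1,\dots,n_E)$ of positive integers, with total $N=\sum_e n_e$. Put $W=\max(N,W_0)$ and $\Lambda=\log W$, where $W_0$ is a large absolute constant. We write $a\lesssim b$ if $a\le\Lambda^Cb$ for an absolute constant $C$, and $a\approx b$ if $a\lesssim b\lesssim a$. The symbol $\asymp$ hides only absolute constants. We make the usual measurability assumptions.

**Problem setups.** Let $\mathcal F\subseteq\{0,1\}^{\mathcal X}$. A domain distribution consists of an unknown distribution $\mu$ on $\mathcal X$ and an unknown distribution $\pi$ on $\mathcal F$. Domain $e$ independently draws $f_e\sim\pi$ and supplies $n_e$ examples $(X,f_e(X))$ with i.i.d. $X\sim\mu$.

The error of a classifier $g$ on a fresh domain is $L(g)=\Pr_{f\sim\pi,X\sim\mu}(g(X)\ne f(X))$. With $\eta=\mathbb E_{f\sim\pi}f$, the Bayes classifier is $f^*=\mathbf 1\{\eta\ge1/2\}$. We study

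$$R_{\mathbf n}(\mathcal F)=\inf_{\hat f}\sup_{\mu,\pi}\mathbb E\,[L(\hat f)-L(f^*)],$$

where $\hat f$ need not lie in $\mathcal F$. We define $R^{\rm pool}_{\mathbf n}(\mathcal F)$ in the same way for learners that receive the $N$ examples in random order, without domain labels.

Put $m_e=n_e/V$. For $t\ge1$, define

$$A(t)=\#\{e:m_e>t\},\qquad J(t)=\sum_{e:\,m_e\le t}m_e(1+m_e),$$

and, with $1/0=\infty$,

$$\Psi=\sup_{t\ge1}\ \min\left\{\frac1t,\ \frac1{(tA(t))^{1/2}},\ \frac1{(tJ(t))^{1/4}}\right\}.\tag{1}$$

Taking $t=1$ shows that $\Psi\ge(2E)^{-1/2}$. Let $\mathcal H_V$ be the class of halfspaces $\mathbf 1\{\langle v,x\rangle>0\}$ in $\mathbb R^V$, which has VC dimension $V$.

**Theorem 1.** *For every design and every class $\mathcal F$ of VC dimension at most $V$, we have $R_{\mathbf n}(\mathcal F)\lesssim\Psi$. If $V\ge2\Lambda^{14}$, then*

$$R_{\mathbf n}(\mathcal H_V)\approx\Psi.$$

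To read (1), note that a domain with $tV$ examples can be learned to error about $1/t$. The part of $\eta$ at this resolution can be ignored, averaged over the large domains, or estimated by regression on the small domains. These options give the three terms. The minimax risk is the cost of the best option at the worst resolution.

**Theorem 2.** *Let $V\ge2\Lambda^{14}$ and $N\ge V$.*

*(a) Every design satisfies $R^{\rm pool}_{\mathbf n}(\mathcal H_V)\gtrsim(V/N)^{1/4}$. If all sizes are equal, then $R^{\rm pool}_{\mathbf n}(\mathcal H_V)\approx E^{-1/2}+(V/N)^{1/4}$.*

*(b) Suppose a learner knows $\mu$ and makes $N$ label queries, adaptively choosing the domain and the input of each. Its worst-case excess error on $\mathcal H_V$ is $\gtrsim(V/N)^{1/2}$.*

The lower bounds are proved in Appendix A and the upper bounds in Appendix B. We have not optimized the exponent 14, but some condition on $V$ is needed. For $\mathcal H_1$, the function $\eta$ depends only on the sign of $x$, so one example per domain already gives error $O(N^{-1/2})$.

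**Differences between our work and LDG.** LDG assumes that $f^*\in\mathcal F$ and imposes a margin condition. We assume instead that each domain's own classifier lies in $\mathcal F$, as it does in LDG's hard instance. The vote $f^*$ can then be much more complex than $\mathcal F$.

With a common marginal, the number of domains need not grow with $V$. For $n=\infty$, averaging the $E$ regression functions gives excess error at most $E^{-1/2}$, also under label noise. LDG's instance therefore cannot give its stated bound $\sqrt{V/E}$; the Hellinger computation there accounts for only one labeled point per domain. That bound does hold if domains may be point masses, by Massart & Nédélec (2006).

## 4 CONSEQUENCES FOR DATASET DESIGN

### 4.1 Domains of equal size

**Corollary 3.** *Under the hypotheses of Theorem 2, if every $n_e$ equals $mV$, then*

$$R_{\mathbf n}(\mathcal H_V)\approx\frac1{\sqrt E}+\frac1{(Em(1+m)^2)^{1/4}},\qquad \frac{R^{\rm pool}_{\mathbf n}(\mathcal H_V)}{R_{\mathbf n}(\mathcal H_V)}\approx\max\Big\{1,\min\big\{(E/m)^{1/4},m^{1/2}\big\}\Big\}.$$

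*Proof.* For $m\le1$, the supremum in (1) is attained at $t=1$, and $\Psi\asymp(Em)^{-1/4}\ge E^{-1/2}$.

For $m>1$, the range $t<m$ contributes $E^{-1/2}$, and the range $t\ge m$ contributes $\asymp\min\{1/m,(Em^3)^{-1/4}\}$. If $1/m$ is the smaller of these two, then $E\le m$ and both are at most $E^{-1/2}$. Now apply Theorems 1 and 2(a). ∎

At a fixed budget, the best choice is $E\approx(N/V)^{3/4}$, which gives error $(V/N)^{3/8}$. Spreading the budget evenly over many more domains makes the error polynomially worse.

### 4.2 Domains of unequal size

**Corollary 4.** *Let $0<\epsilon<1$ and $\kappa\ge1$.*

*(a) The Zipf design $n_e=V\lceil2E/e\rceil$ has $\Psi\le E^{-1/2}$ and $N\le VE(3+2\log E)$.*

*(b) Every design with $\Psi\le\epsilon$ and $N\le\kappa V/\epsilon^2$ satisfies*

$$\frac1{t\epsilon^2}\le A(t)\le\frac{\kappa}{t\epsilon^2}\qquad\text{for all }1\le t<\frac1{\epsilon\sqrt{2\kappa}}.$$

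*(c) Among designs with at most $k$ distinct sizes and $\Psi\le\epsilon$, the least $N$ is $\Theta_k(V\epsilon^{-2-2/(2k+1)})$.*

*Proof.* (a) For $t\le E$, every $e\le\lceil E/t\rceil$ has $m_e>t$, so $tA(t)\ge E$. For $t>E$, we have $1/t\le E^{-1/2}$. The bound on $N$ is a harmonic sum.

(b) The upper bound holds for all $t$, because $\sum_em_e\le\kappa/\epsilon^2$. In the stated range, $1/t>\epsilon$ and $tJ(t)\le2\kappa t^2/\epsilon^2<\epsilon^{-4}$. So the middle term of (1) must be at most $\epsilon$.

(c) Given such a design, put $\kappa=\max(1,N\epsilon^2/V)$. For $t$ in the range of (b), we have $A(2\kappa t)<A(t)$, so some $m_e$ lies in $(t,2\kappa t]$. Hence the range cannot contain all of $1,2\kappa,\dots,(2\kappa)^k$, which means $2\kappa\ge\epsilon^{-2/(2k+1)}$. This is the lower bound if $\kappa>1$. If $\kappa=1$, it shows $\epsilon=\Omega_k(1)$, and it suffices to note that $\Psi<1$ forces $N\ge V/2$.

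Conversely, put $u=\lceil\epsilon^{-2/(2k+1)}\rceil$. For $j=1,\dots,k$, take $\lceil\epsilon^{-2}u^{1-j}\rceil$ domains of size $u^jV$. Then $tA(t)\ge\epsilon^{-2}$ for $t<u^k$, and $tJ(t)\ge\epsilon^{-2}u^{2k+1}\ge\epsilon^{-4}$ for $t\ge u^k$. The total size is $O_k(Vu/\epsilon^2)$. ∎

By Theorems 1 and 2(b), the Zipf design minimizes the number of domains and the number of labels simultaneously, up to logarithms. By (b), in *any* design with this label cost, the $e$-th largest domain has about $V/(e\epsilon^2)$ examples, for all ranks $e$ from about $1/\epsilon$ to $1/\epsilon^2$.

### 4.3 Label noise and covariate shift

**Proposition 5.** *Suppose labels are flipped independently with unknown probability $(1-h)/2$, where $0<h\le1$. Suppose also that each domain draws its own marginal $\mu_e$ independently of $f_e$, with $\mu_e\ge\mu/\omega$ for $\mu=\mathbb E\mu_e$. Then, for every class of VC dimension at most $V$, the Zipf design achieves excess error $\lesssim\sqrt{\omega/E}$.*

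The proof is in Appendix B.3. Our lower bounds carry over to noisy labels with a factor $h$, since a learner could add the noise itself. So Zipf sizes remain necessary and sufficient for constant $h$ and $\omega$.

## 5 CONCLUSION

We found the minimax rate of domain generalization under posterior drift for arbitrary domain sizes. It shows when domain labels help, and that the cheapest datasets have domain sizes spread over all scales.

The results identify exponents, and the logarithmic factors are too large for numerical predictions about present benchmarks. Removing these factors, finding efficient versions of the general estimator, and obtaining the rate under a margin condition remain open.

## ETHICS STATEMENT

Our objective is the average error over domains. The Bayes classifier for this objective is a majority vote, which may serve minority domains poorly.

## REFERENCES

N. Alon, A. Gonen, E. Hazan, and S. Moran. Boosting simple learners. *STOC*, 2021.

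Anonymous. Lost domain generalization is a natural consequence of lack of training domains. Manuscript.

G. Blanchard, G. Lee, and C. Scott. Generalizing from several related classification tasks to a new unlabeled sample. *NeurIPS*, 2011.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

A. Cioba et al. How to distribute data across tasks for meta-learning? *AAAI*, 2022.

I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

C. Dwork, L. Hu, and H. Shao. How many domains suffice for domain generalization? arXiv:2506.16704, 2025.

V. Garg, A. Kalai, K. Ligett, and Z. S. Wu. Learn to expect the unexpected: Probably approximately correct domain generalization. *AISTATS*, 2021.

M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

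I. Gulrajani and D. Lopez-Paz. In search of lost domain generalization. *ICLR*, 2021.

S. Heinrich. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, 2001.

A. Horiguchi, L. Ma, and B. Szabó. Sampling depth trade-off in function estimation under a two-level design. arXiv:2310.02968, 2023.

W. Kong, R. Somani, Z. Song, S. Kakade, and S. Oh. Meta-learning for mixed linear regression. *ICML*, 2020.

P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 2006.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

A. Tsybakov. Optimal rates of aggregation. *COLT*, 2003.

L. Yang, S. Hanneke, and J. Carbonell. Bounds on the minimax rate for estimating a prior over a VC class from independent learning tasks. *ALT*, 2015.

Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.

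Y. Zhu, N. Deng, N. Shi, A. Gangrade, and C. Scott. Domain generalization under posterior drift. arXiv:2510.04441, 2025.

## A PROOF OF THE LOWER BOUNDS

### A.1 Preparation

Call a quantity *negligible* if it is at most $e^{-c\Lambda^2}$ for an absolute constant $c>0$. Since $W_0$ is large, it stays negligible after multiplication by a fixed power of $W$. Put

$$p=\lceil\Lambda^2\rceil,\qquad D=\lceil\Lambda^{14}\rceil,\qquad B=\lfloor V/(D+1)\rfloor\ge1,\qquad K=V/B\le2(D+1).$$

The construction has two parameters: an integer $d\le W^2$ and a power of two $\alpha\le1/8$, with $\alpha d\ge1$.

Fix unit vectors $x_1,\dots,x_d\in\mathbb R^D$ with $|\langle x_i,x_j\rangle|\le\Lambda^{-6}$ for $i\ne j$. They exist because, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $2W^4e^{-\Lambda^2/2}<1$.

Let $w\sim\mathcal N(0,I_D)$ and $G_i=\langle w,x_i\rangle$. For $a\in[\alpha,1/8]$, define $\tau_a$ by $\Pr(G_i>\tau_a)=a$, and let $C_a=\{i:G_i>\tau_a\}$. Note that $1\le\tau_a\le2\sqrt\Lambda$. With $\tau=\tau_\alpha$ and $\theta$ uniform on $\{\pm1\}^d$, independent of $w$, define

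$$\phi(z)=e^{-\Lambda(z-\tau)^2/2}\sin\big(\Lambda^2(z-\tau)\big),\qquad \lambda=\frac1{\Lambda^3\sqrt{\alpha d}},\qquad g_\theta=\lambda\sum_{i=1}^d\theta_i\phi(G_i).$$

We always have $|g_\theta|\le W^2$. Let $\bar g_\theta$ be $g_\theta$ clipped to $[-1,1]$.

**Lemma 6.**

*(i) If $|T|\le p$, then $a^{|T|}/2\le\Pr(T\subseteq C_a)\le2a^{|T|}$.*

*(ii) If $|T|<p$ and $i\notin T$, then $|\mathbb E[\phi(G_i)\mid(G_j)_{j\in T}]|\le e^{-\Lambda^3/4}$.*

*(iii) The number $\beta=\mathbb E[\phi(G_i)\mathbf 1\{i\in C_\alpha\}]$ lies in $[\alpha/(2\Lambda^2),\alpha]$.*

*(iv) $\mathbb E_{\theta,w}|g_\theta-\bar g_\theta|$ is negligible.*

### A.2 Constructing the hard instance

**One block.** Let $\mathcal A=\{\alpha,2\alpha,4\alpha,\dots,1/8\}$ and $\nu=|\mathcal A|+1=O(\Lambda)$. Given $\theta$, draw $w$ and generate a set $Z\subseteq[d]$ by one of the following rules.

1. For each $a\in\mathcal A$, with probability $1/(2\nu)$, set $Z=C_a$.
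2. With probability $1/(2\nu)$, toss a coin with heads probability $(1+\bar g_\theta)/2$. Set $Z=C_\alpha$ on heads and $Z=\emptyset$ on tails.
3. With the remaining probability $1/2$, set $Z=[d]$ or $Z=\emptyset$. Split this probability so that $\Pr(i\in Z)$ would be $1/2$ if the coin in rule 2 were fair.

The split exists because, with a fair coin, rules 1 and 2 contribute the same amount to $\Pr(i\in Z)$ for every $i$, and this amount is at most $1/16$. Rule 2 carries the signal. Rule 1 masks it from small samples of every size.

Let $\Pi_\theta$ be the law of $Z$, and $\Pi_0$ its law with a fair coin. Then $\Pi_\theta\le2\Pi_0$, and every function $F$ satisfies

$$\mathbb E_{\Pi_\theta}F-\mathbb E_{\Pi_0}F=\frac1{4\nu}\mathbb E_w\big[\bar g_\theta\,(F(C_\alpha)-F(\emptyset))\big].\tag{2}$$

**Lemma 7 (Properties of a block).** *Let $\delta=\lambda\beta/(4\nu)$, so that $\delta\gtrsim\sqrt{\alpha/d}$.*

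*(a) $\Pi_\theta(i\in Z)=1/2+\delta\theta_i+r_i(\theta)$, where $\mathbb E|r_i|$ is negligible. Moreover, $\mathbb E_\theta(2\Pi_\theta(i\in Z)-1)^2\le1/d$.*

*(b) The mutual information satisfies $I(\theta;Z)\le1$.*

*(c) If $U\subseteq[d]$ and $|U|=j\le1/(8\alpha)$, then $I(\theta;Z\cap U)\le j^2\alpha/d$.*

**The full instance.** Take $B$ disjoint blocks of $D+1$ coordinates in $\mathbb R^V$. Let $x_{b,i}$ equal $(x_i,1)$ in block $b$ and zero elsewhere, and let $\mu$ be uniform on these $Bd$ points.

Let $\Theta=(\theta^1,\dots,\theta^B)$ be uniform on $\{\pm1\}^{Bd}$. Given $\Theta$, domain $e$ draws independent sets $Z_{e,b}\sim\Pi_{\theta^b}$ and puts $f_e(x_{b,i})=\mathbf 1\{i\in Z_{e,b}\}$. This labeling is realized by a halfspace: in each block, use the weights $(w,-\tau_a)$, $(0,1)$ or $(0,-1)$.

### A.3 Reduction to sign recovery

**Lemma 8.** *If a learner's observation $O$ satisfies $I(\Theta;O)\le Bd/32$, then its excess error, averaged over $\Theta$, is $\gtrsim\sqrt{\alpha/d}$.*

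*Proof.* Let $u_{b,i}$ be the probability that $2\hat f(x_{b,i})-1\ne\theta^b_i$. The signs are independent, so the inequalities of Fano and Pinsker give

$$\sum_{b,i}2(1/2-u_{b,i})^2\le\sum_{b,i}I(\theta_i^b;O)\le I(\Theta;O).$$

Hence the average of the $u_{b,i}$ is at least $3/8$. Let $f_\Theta(x_{b,i})=\mathbf 1\{\theta^b_i=1\}$. By Lemma 7(a),

$$\mathbb E[L(\hat f)-L(f^*)]\ge\mathbb E[L(\hat f)-L(f_\Theta)]\ge2\delta\cdot\tfrac38-2\max_i\mathbb E|r_i|\ge\delta/2.\qquad∎$$

**Lower bound in Theorem 1.** Choose $t$ at which the minimum $\psi$ in (1) is at least $\Psi/2\ge(8N)^{-1/2}$. Then

$$t\psi\le1,\qquad A(t)\le\frac1{t\psi^2},\qquad J(t)\le\frac1{t\psi^4}.$$

Choose the power of two $\alpha$ with $Kt\Lambda^3\le1/\alpha<2Kt\Lambda^3$, and put $d=\lceil100K\Lambda^3/(t\psi^2)\rceil$. These values satisfy $\alpha\le1/8$, $\alpha d\ge1$ and $100\le d\le W^2$.

Let $U_{e,b}$ be the set of points of block $b$ sampled in domain $e$. The inputs are independent of $\Theta$. Given the inputs and $\Theta$, the sets $Z_{e,b}\cap U_{e,b}$ are independent, and they determine the labels. So $I(\Theta;O)$ is at most the sum of their separate informations, conditional on the inputs.

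If $m_e>t$, we use Lemma 7(b). If $m_e\le t$, then $|U_{e,b}|$ is at most a binomial variable with mean $Km_e\le1/(\alpha\Lambda^3)$. Its second moment is at most $K^2m_e(1+m_e)$. By Chernoff's bound, it exceeds $1/(8\alpha)$ with probability at most $(8\exp(1)/\Lambda^3)^{1/(8\alpha)}\le1/N$. Lemma 7(b,c) and $\alpha\le1/t$ now give

$$\frac{I(\Theta;O)}B\le A(t)+\frac{K^2J(t)\alpha}d+1\le\frac d{100}+\frac d{10^4}+\frac d{100}\le\frac d{32}.$$

Lemma 8 yields $R_{\mathbf n}(\mathcal H_V)\gtrsim\sqrt{\alpha/d}\gtrsim\psi$. ∎

**Lower bound in Theorem 2(a).** Take $\alpha=1/8$ and $d=\lceil10^3(\Lambda+\sqrt{N/B})\rceil$. Give the learner the sets $Z_{e,b}$ of the $E_0=\lceil d/100\rceil$ largest domains, or of all domains if there are fewer. Also give it the remaining $M$ examples in random order. It can simulate the pooled sample from these two parts, which are independent given $\Theta$.

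The first part carries information at most $E_0B$. The information in the second is at most the expected KL divergence of its law given $\Theta$ from the law of $M$ i.i.d. inputs with fair random labels. By the chain rule, convexity and $\mathrm{KL}\le\chi^2$, this is at most $\sum_i\mathbb E(2\xi_i-1)^2$. Here $\xi_i$ is the probability that $Y_i=1$ given $\Theta$, all the $f_e$, the inputs $X_1,\dots,X_i$, and the domains of the earlier examples.

The number $2\xi_i-1$ is the average of $2f_e(X_i)-1$ over the $M-i+1$ sample slots not yet used. Expand its square. The diagonal terms contribute $1/(M-i+1)$. Every remaining domain has size at most $N/E_0$, so two distinct random slots share a domain with probability at most $N/(E_0M)$. For slots from different domains, the expected product is $\mathbb E(2\eta(X)-1)^2\le1/d$. Summing over $i$ gives

$$I(\Theta;O)\le E_0B+1+\log N+N/E_0+N/d\le Bd/32.$$

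Lemma 8 gives error $\gtrsim d^{-1/2}\gtrsim(V/N)^{1/4}$. The term $E^{-1/2}$ follows from Theorem 1, since $R^{\rm pool}_{\mathbf n}\ge R_{\mathbf n}$. ∎

**Proof of Theorem 2(b).** Given the learner's internal randomness, its transcript is determined by $N$ bits, so $I(\Theta;O)\le N$. Apply Lemma 8 with $\alpha=1/8$ and $d=8+\lceil32N/B\rceil$. ∎

## B PROOF OF THE UPPER BOUNDS

### B.1 Preparation

Norms are taken with respect to $\mu$. The classifier $\mathbf 1\{\hat\eta\ge1/2\}$ has excess error at most $2\|\hat\eta-\eta\|_1$, so it suffices to estimate $\eta$.

We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). Suppose a family of sets has at most $\Gamma$ traces on any $2M$ points, and let $\mu_M$ be the empirical measure of $M$ i.i.d. points. With probability at least $1-\zeta$, every set $S$ in the family satisfies

$$\mu(S)\le2\mu_M(S)+4\log(4\Gamma/\zeta)/M.\tag{3}$$

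Let $\mathcal Q_r$ consist of the functions $\frac1r\sum_{i=1}^r(g_i-g_i')$ with $g_i,g_i'\in\mathcal F\cup\{0\}$.

**Lemma 9.** *Let $z_1,\dots,z_M$ be fixed bounded functions with average $\bar z$, where $M\le N$. Let $X_1,\dots,X_M$ be i.i.d. from $\mu$. There is an estimator $\hat q\in\mathcal Q_r$, depending only on the unordered pairs $(X_i,z_i(X_i))$, such that every $q\in\mathcal Q_r$ satisfies*

$$\mathbb E\|\hat q-q\|_1\lesssim\|\bar z-q\|_2+\Big(\frac{rV}M\cdot\frac1M\sum_i\|z_i-q\|_2^2\Big)^{1/2}+\frac{rV}M.$$

### B.2 Upper bound in Theorem 1

**Averaging over large domains.** Put $\hat f_{e,-1}=0$. For $l\ge0$ and $m_e>2^l$, let $\hat f_{e,l}\in\mathcal F$ minimize the empirical error on the first $\lfloor2^{l-1}V\rfloor$ examples of domain $e$, with a fixed tie-breaking rule. By (3) and Sauer's lemma,

$$\mathbb E\|\hat f_{e,l}-f_e\|_2^2=\mathbb E\|\hat f_{e,l}-f_e\|_1\lesssim2^{-l}.\tag{4}$$

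The mean $\eta_l=\mathbb E\hat f_{e,l}$ does not depend on $e$. Let $\hat\Delta_l$ be the average of $\hat f_{e,l}-\hat f_{e,l-1}$ over the $A(2^l)$ domains with $m_e>2^l$. By (4) and independence,

$$\mathbb E\|\hat\Delta_l\|_2^2\lesssim2^{-l},\qquad \mathbb E\|\hat\Delta_l-(\eta_l-\eta_{l-1})\|_2^2\lesssim\frac1{2^lA(2^l)}.\tag{5}$$

Let $\ell\ge0$ be the least integer with $2^\ell A(2^\ell)<\Psi^{-2}$, and put $t=2^\ell$. Then $\ell=O(\Lambda)$. By (5), the estimator $\tilde\eta=\sum_{0\le l<\ell}\hat\Delta_l$ satisfies $\mathbb E\|\tilde\eta-\eta_{\ell-1}\|_2\lesssim\Psi$.

If $1/t\le\Psi$, then $\|\eta-\eta_{\ell-1}\|_1\lesssim\Psi$ by (4), and we output $\tilde\eta$. Otherwise the first two terms of (1) at $t$ both exceed $\Psi$, so

$$t<1/\Psi,\qquad tJ(t)\ge\Psi^{-4}.$$

**Regression on small domains.** It remains to estimate $\eta-\eta_{\ell-1}$. Put $r=\lceil1/(t\Psi^2)\rceil\le2/(t\Psi^2)$. An average of $r$ independent copies of $f_e-\hat f_{e,\ell-1}$ lies in $\mathcal Q_r$ and has variance $\lesssim1/(tr)$. Hence some fixed $q\in\mathcal Q_r$ satisfies

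$$\|q-(\eta-\eta_{\ell-1})\|_2\lesssim\Psi,\qquad\|q\|_2^2\lesssim1/t.$$

Split the domains with $m_e\le t$ into the groups $\mathcal G_0=\{e:m_e\le1\}$ and $\mathcal G_j=\{e:2^{j-1}<m_e\le2^j\}$ for $1\le j\le\ell$. Choose the group $\mathcal G_j$ that contributes most to $J(t)$, and put $s=2^j\le t$.

For $e\in\mathcal G_j$, the classifier $\hat f_{e,j-1}$ leaves $v_e$ examples unused, where $n_e/2\le v_e\le sV$. Let $M=\sum_{e\in\mathcal G_j}v_e$. Then $J(t)/(\ell+1)\le4sM/V$, so

$$V/M\lesssim st\Psi^4\le\Psi^2.\tag{6}$$

Let $\hat\Delta=\sum_{j\le l<\ell}\hat\Delta_l$, which uses no domain of $\mathcal G_j$. To each unused example $i$ of a domain $e\in\mathcal G_j$, attach the function

$$z_i=f_e-\hat f_{e,j-1}-\hat\Delta.$$

The value $z_i(X_i)$ is observed, and $\mathbb Ez_i=\eta-\eta_{\ell-1}$. By (4)–(6),

$$\mathbb E\|z_i-q\|_2^2\lesssim\frac1s,\qquad \mathbb E\|\bar z-q\|_2^2\lesssim\Psi^2+\frac1s\sum_{e\in\mathcal G_j}\frac{v_e^2}{M^2}\le\Psi^2+\frac VM\lesssim\Psi^2.$$

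Given the functions $z_i$, the unused inputs are still i.i.d. from $\mu$. Also, $rV/M\lesssim s\Psi^2\le\Psi$ by (6). Lemma 9, applied conditionally, and Jensen's inequality give $\mathbb E\|\hat q-q\|_1\lesssim\Psi$. Thus $\hat\eta=\tilde\eta+\hat q$ satisfies $\mathbb E\|\hat\eta-\eta\|_1\lesssim\Psi$. ∎

### B.3 The remaining upper bounds

**Upper bound in Theorem 2(a).** Put $r=\lceil\sqrt{N/V}\rceil$. As above, some $q\in\mathcal Q_r$ has $\|q-\eta\|_2\le r^{-1/2}$. Apply Lemma 9 to all $N$ examples with $z_i=f_e$, which needs no domain labels. For equal sizes, $\mathbb E\|\bar z-\eta\|_2\le E^{-1/2}$. Therefore $\mathbb E\|\hat q-\eta\|_1\lesssim E^{-1/2}+(V/N)^{1/4}$. ∎

**Proof of Proposition 5.** The regression function of the mixture is $1/2+h(\eta-1/2)$, so the plug-in classifier has excess error at most $2h\|\hat\eta-\eta\|_2$.

Massart & Nédélec (2006) show that if $jh^2\ge V$, empirical risk minimization on $j$ examples with margin $h$ and Bayes classifier in $\mathcal F$ has expected excess error $O\big(V(1+\log(jh^2/V))/(jh)\big)$. Its expected disagreement with $f_e$ under $\mu_e$ is thus $\lesssim V/(jh^2)$, and this bound is trivial if $jh^2<V$. So (4) and (5) hold with an extra factor $\omega/h^2$.

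Take $\hat\eta=\sum_{l\ge0:\,2^l\le E}\hat\Delta_l$. The Zipf design has $2^lA(2^l)\ge E$ at each of these levels. The error of each level and the bias of the last level are therefore all $\lesssim h^{-1}\sqrt{\omega/E}$ in $L_2(\mu)$. ∎

## C PROOFS OF THE LEMMAS

### C.1 Proof of Lemma 6

Put $\gamma=p\Lambda^{-6}$. By Gershgorin's theorem, the Gram matrix of at most $p$ of the $x_i$ has its eigenvalues in $[1-\gamma,1+\gamma]$. So for $|T|\le p$, the density $\rho_T$ of $(G_i)_{i\in T}$ satisfies

$$e^{-O(p\gamma)}\rho_-^{\otimes T}\le\rho_T\le e^{O(p\gamma)}\rho_+^{\otimes T},\tag{7}$$

where $\rho_\pm$ is the density of $\mathcal N(0,1\pm\gamma)$. We also use the Mills bounds $z\le\rho(z)/\Pr(G_1>z)\le z+1$ for $z\ge0$, where $\rho$ is the standard normal density.

(i) By the Mills bounds, $\rho_\pm$ gives mass $ae^{O(\gamma\Lambda)}$ to $(\tau_a,\infty)$. By (7), $\Pr(T\subseteq C_a)=a^{|T|}e^{O(p\gamma\Lambda)}$, and $p\gamma\Lambda=O(1/\Lambda)$.

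(ii) Conditionally, $G_i$ is normal with variance $v\ge1/2$. Its density times $e^{-\Lambda(z-\tau)^2/2}$ is a normal density of variance $1/(\Lambda+1/v)$, multiplied by a number at most one. The formula for the normal characteristic function gives the bound $\exp(-\Lambda^4/(2\Lambda+4))\le e^{-\Lambda^3/4}$.

(iii) The upper bound follows from $|\phi|\le1$. For the lower bound, put $H(u)=e^{-\tau u-(1+\Lambda)u^2/2}$. Two integrations by parts give

$$\frac\beta{\rho(\tau)}=\int_0^\infty H(u)\sin(\Lambda^2u)\,du=\Lambda^{-2}-\Lambda^{-4}\int_0^\infty H''(u)\sin(\Lambda^2u)\,du.$$

Since $\tau\le2\sqrt\Lambda$, we have $\int_0^\infty|H''|=O(\sqrt\Lambda)$. Finally, $\rho(\tau)\ge\tau\alpha\ge\alpha$.

(iv) We have $\rho_+(\tau+u)\le2\rho(\tau)e^{\tau|u|}\le2(\tau+1)\alpha e^{\tau|u|}$. Integrating against $e^{-\Lambda u^2}$ gives $\int\phi^2\rho_+\le C\alpha$ for an absolute constant $C\ge1$.

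Let $\Sigma=\sum_i\phi(G_i)^2$. Expand $\Sigma^p$ and group the index tuples by the partition of $[p]$ that they induce. By (7) and $\phi^2\le1$, a partition with $j$ parts contributes at most $2(C\alpha d)^j$ in expectation. There are at most $p^p$ partitions and $\alpha d\ge1$, so $\mathbb E\Sigma^p\le2(Cp\alpha d)^p$.

Thus $\Sigma\le3Cp\alpha d$ except with probability $2\cdot3^{-p}$. For such $w$, Hoeffding's inequality gives

$$\Pr_\theta(|g_\theta|>1)\le2\exp(-\Lambda^6/(6Cp)).$$

Both probabilities are negligible, and $|g_\theta-\bar g_\theta|\le W^2$. ∎

### C.2 Proof of Lemma 7

(a) Apply (2) with $F(Z)=\mathbf 1\{i\in Z\}$. By Lemma 6(iv), replacing $\bar g_\theta$ by $g_\theta$ costs a negligible amount in expectation. The $i$-th term of $g_\theta$ contributes $\delta\theta_i$, and the other terms are negligible by Lemma 6(ii). The second claim follows from $\delta\le\Lambda^{-3}d^{-1/2}$.

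(b) Since $\Pi_\theta\le2\Pi_0$, we have $I(\theta;Z)\le\mathbb E\,\mathrm{KL}(\Pi_\theta\|\Pi_0)\le\log2$.

(c) We may assume $j\ge1$. Let $P_\theta$ and $P_0$ be the laws of $Z\cap U$ under $\Pi_\theta$ and $\Pi_0$. For $S\subseteq U$, put $\Delta(S)=4\nu(P_\theta(S)-P_0(S))$ and

$$\Delta_1(S)=\lambda\sum_{S\subseteq T\subseteq U,\ |T|<p}(-1)^{|T\setminus S|}\sum_{i\in T}\theta_i\,\mathbb E\big[\phi(G_i)\mathbf 1\{T\subseteq C_\alpha\}\big].$$

*Step 1: $\mathbb E_\theta\sum_S|\Delta(S)-\Delta_1(S)|$ is negligible.* By (2),

$$\Delta(S)=\mathbb E_w[\bar g_\theta\mathbf 1\{C_\alpha\cap U=S\}]-\mathbf 1\{S=\emptyset\}\,\mathbb E_w\bar g_\theta.$$

We pass from $\Delta$ to $\Delta_1$ by three changes, each of negligible total cost.

First, replace $\bar g_\theta$ by $g_\theta$ and drop the second term. This uses Lemma 6(iv), and Lemma 6(ii) with $T=\emptyset$.

Second, replace $\mathbf 1\{C_\alpha\cap U=S\}$ by the truncated inclusion–exclusion sum

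$$\sum_{S\subseteq T\subseteq U,\ |T|<p}(-1)^{|T\setminus S|}\mathbf 1\{T\subseteq C_\alpha\}.$$

For $|S|\le p$, Bonferroni's inequalities bound the error by the number of $p$-element sets $T$ with $S\subseteq T\subseteq C_\alpha\cap U$. For $|S|>p$, the error is the indicator itself. The errors therefore sum to at most $(2^p+1)\binom{|C_\alpha\cap U|}p$. By Lemma 6(i), this has mean at most $2(2^p+1)(j\alpha)^p\le4^{1-p}$. It remains negligible after multiplication by $|g_\theta|\le W^2$.

Third, expand $g_\theta$ and drop the terms with $i\notin T$. By Lemma 6(i,ii), their total is at most

$$\lambda d\,e^{-\Lambda^3/4}\sum_{T\subseteq U}2^{|T|}\cdot2\alpha^{|T|}\le2\lambda d\,e^{-\Lambda^3/4}e^{2j\alpha}.$$

What remains is $\Delta_1$.

*Step 2: comparison with $P_0$.* We have $\Delta_1(S)=0$ for $|S|\ge p$. For $|S|<p$, Lemma 6(i) gives

$$|\Delta_1(S)|\le2\lambda\sum_{v\ge0}\frac{j^v}{v!}(|S|+v)\alpha^{|S|+v}\le3\lambda\alpha^{|S|}(|S|+j\alpha).$$

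Choose $a\in\mathcal A$ with $1/(16j)<a\le1/(8j)$. By rule 1, a union bound and Lemma 6(i), every $S$ with $|S|<p$ satisfies

$$P_0(S)\ge\frac1{2\nu}\Big(\frac{a^{|S|}}2-2ja^{|S|+1}\Big)\ge\frac{a^{|S|}}{8\nu}.$$

For each $S$, either $|\Delta(S)|\le2|\Delta_1(S)|$ or $|\Delta(S)|\le2|\Delta(S)-\Delta_1(S)|$. In the first case we use the last display, and in the second we use $|P_\theta(S)-P_0(S)|\le P_0(S)$. Since $\nu\ge2$, this gives

$$\chi^2(P_\theta\|P_0)\le\sum_S\frac{\Delta_1(S)^2}{a^{|S|}}+\sum_S|\Delta(S)-\Delta_1(S)|.$$

Put $y=j\alpha^2/a\le16(j\alpha)^2\le1/4$. The first sum is at most

$$9\lambda^2\sum_{v\ge0}\frac{y^v}{v!}(v+j\alpha)^2=O(\lambda^2j^2\alpha^2)=O\Big(\frac{j^2\alpha}{d\Lambda^6}\Big).$$

The second sum has negligible mean, while $j^2\alpha/d\ge W^{-4}$. Hence $I(\theta;Z\cap U)\le\mathbb E\chi^2(P_\theta\|P_0)\le j^2\alpha/d$. ∎

### C.3 Proof of Lemma 9

By Sauer's lemma, $\mathcal Q_r$ has at most $\Gamma=(2M+2)^{2rV}$ restrictions to any $2M$ points, and $\log\Gamma\lesssim rV$. Let $\sigma$ range over the functions $\operatorname{sign}(q'-q'')$ with $q',q''\in\mathcal Q_r$. Let $\hat q$ minimize

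$$T(q')=\max_\sigma\Big|\frac1M\sum_i\big(z_i(X_i)-q'(X_i)\big)\sigma(X_i)\Big|$$

over $\mathcal Q_r$. Taking $\sigma=\operatorname{sign}(\hat q-q)$ shows that

$$\|\hat q-q\|_{L_1(\mu_M)}\le T(\hat q)+T(q)\le2T(q).$$

Symmetrization and the maximal inequality for finitely many Rademacher sums give

$$\mathbb ET(q)\le\|\bar z-q\|_1+\frac2M\Big(2\log(2\Gamma^2)\sum_i\|z_i-q\|_2^2\Big)^{1/2}.$$

It remains to pass from $\mu_M$ to $\mu$. Every $q'\in\mathcal Q_r$ satisfies

$$|q'-q|=\frac1r\sum_{j=1}^{2r}\mathbf 1\{|q'-q|\ge j/r\},$$

and these level sets have at most $2r\Gamma$ traces on $2M$ points. Apply (3) to them with $\zeta=1/(2M)$ and sum over $j$. Since $\|\hat q-q\|_1\le2$ on the exceptional event, we obtain

$$\mathbb E\|\hat q-q\|_1\lesssim\mathbb E\|\hat q-q\|_{L_1(\mu_M)}+rV/M.$$

Combining the three bounds proves the lemma. ∎
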